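\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\eop{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\bfb}{{\bf b}}
\newcommand{\bfx}{{\bf x}}
\newcommand{\bfy}{{\bf y}}
\newcommand{\bfz}{{\bf z}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\LG}{{\mathbb L}(G)}
\newcommand{\Li}{{\mathbb L}_i}
\newcommand{\nia}{n_{i\rightarrow\alpha}}
\newcommand{\mai}{m_{\alpha\rightarrow i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Norm-Product Belief Propagation as Reparameterization: An Elementary Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The norm-product algorithm of Hazan and Shashua performs approximate inference in graphical models at any temperature $\epsilon\ge 0$. Their main theorem states that for a convex free energy the dual objective converges, and that for $\epsilon>0$ the beliefs converge to the global optimum. Their proof uses Fenchel duality, a general convergence theorem for dual block ascent, and a separate limit argument for $\epsilon=0$. In this paper we give a direct proof of about one page. Rearranging the update rule shows that the algorithm maintains a reparameterization of the model by factor, variable and conditional beliefs. Dual ascent follows at all temperatures at once, and for $\epsilon>0$ the duality gap becomes a sum of KL-divergences. The tools are the chain rule for entropy, Pinsker's inequality and compactness, and zero potentials are allowed. As a supplement we show that for positive potentials the messages themselves converge to a fixed point, even at zero temperature.
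\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{raphical} models describe a joint distribution as a product of local potentials. The two basic inference tasks, computing marginals and finding a most probable (MAP) assignment, are hard in general and are commonly approximated by belief propagation (BP). On graphs with cycles BP need not converge, and the Bethe free energy which underlies it \cite{Yedidia} need not be convex. This has led to the study of {\it convex free energies\/} \cite{Heskes,Weiss}, whose zero-temperature limit is the linear programming (LP) relaxation of the MAP problem.

Hazan and Shashua \cite{HS08,HS10} introduced one message-passing scheme, the {\it norm-product}, for this class of energies, and proved that it converges. They embed the free energy in a program of the form $f+\sum_i h_i$, use Fenchel duality and subdifferential calculus to express a block step on the dual through a primal sub-problem, and solve that sub-problem in closed form. Convergence to the optimum is then imported from the theory of dual ascent \cite{Tseng,LuoTseng}. The zero-temperature algorithm, called {\it convex-max-product}, is treated by passing to a limit.

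For other convergent algorithms there is a lighter analysis, based on {\it reparameterization}: the beliefs provide a new factorization of the model, and this factorization gives a bound which each update improves. Meltzer, Globerson and Weiss \cite{Meltzer} unified several algorithms in this way, but named the norm-product as one that falls outside their framework. The obstacle is that its energy contains conditional entropies, so that some counting numbers may be negative. Ruozzi and Tatikonda \cite{Ruozzi} recorded as an open question whether the norm-product produces a reparameterization. The later extension to region graphs \cite{HPS} guarantees convergence for nonnegative counting numbers. We know of no proof for the whole parameter range of \cite{HS10} other than through the general theory of dual ascent.

In this paper we show that the norm-product does maintain a reparameterization, provided each variable node is assigned the conditional beliefs from its own latest update. The convergence theorem is a short consequence. We compute no conjugate functions or subgradients, we do not assume strong duality or the existence of a dual optimum, and we quote no convergence theorem.

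The ingredients have precedents. A factorization with conditional beliefs was used at fixed points of convex BP in \cite{Weiss}. Closest to ours is the one which Globerson and Jaakkola \cite{GJ} maintain along the run of a different algorithm, for pairwise tree-reweighted energies. Certifying a block update by a common minimizer of its local terms is the method of \cite{Meltzer}. Our passage to the limit follows Csisz\'ar's proof for iterative proportional fitting \cite{Csiszar}, which Dykstra \cite{Dykstra} extended to convex constraints.

At zero temperature, convergence in \cite{HS10} refers to the dual objective. Convergence of the iterates is more delicate, and for max-sum diffusion it was established only in 2024, by Vor\'a\v{c}ek and Werner \cite{VW}. We adapt their method to obtain it for the convex-max-product.

The proof of the main theorem occupies Sections~\ref{sec:rep} and~\ref{sec:main}, with the bookkeeping for zero potentials in Appendix~\ref{app:zero}. The supplement on messages is proved in Appendix~\ref{app:msg} and is not used elsewhere.

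\section{Notation, Problem Setup and Background}
\label{sec:setup}

Consider a distribution on $n$ variables with finite ranges,
$$p(\bfx)\propto\prod_i\phi_i(x_i)\prod_\alpha\psi_\alpha(\bfx_\alpha).$$
We write $N(i)$ and $N(\alpha)$ for neighborhoods in the factor graph, which has no isolated nodes. Let $X_i$ and $X_\alpha$ be the state sets of $x_i$ and $\bfx_\alpha$. The states in $X_\alpha$ with a given value of $x_i$ form a {\it slice}, and $z(x_i,\cdot)$ is the restriction of an array $z$ to that slice.

We take the potentials to be positive on their state sets. To accommodate hard constraints, $X_\alpha$ may be any subset of $\prod_{i\in N(\alpha)}X_i$ with nonempty slices, as long as some assignment $\bfx$ has $\bfx_\alpha\in X_\alpha$ for all $\alpha$. Appendix~\ref{app:zero} shows that with arbitrary nonnegative potentials the algorithm reaches this setting after finitely many steps. The model has {\it no zero potentials\/} if each $X_\alpha$ is the full product.

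Fix a temperature $\epsilon\ge0$. For a positive array $z$ let
$$\|z\|=\Big(\sum_x z(x)^{1/\epsilon}\Big)^{\epsilon},\qquad \sigma(z)=\big(z/\|z\|\big)^{1/\epsilon}.$$
When $\epsilon=0$, $\|z\|$ is the largest entry of $z$ and $\sigma(z)$ is the uniform distribution on its maximizers. Let $H$ denote entropy and $D$ the KL-divergence. For a distribution $b$,
\begin{equation}
J(b,z)\stackrel{def}{=}-\ip{b}{\ln z}-\epsilon H(b)\ \ge\ -\ln\|z\|,
\label{eq:gibbs}
\end{equation}
with equality at $b=\sigma(z)$. This is clear for $\epsilon=0$, and for $\epsilon>0$ the two sides differ by exactly $\epsilon D(b\,\|\,\sigma(z))$. We will also use Pinsker's inequality, $D(b\,\|\,b')\ge\frac12\|b-b'\|_1^2$ \cite{CT}.

\subsection{The Convex Free Energy}

Let $\Li$ be the set of families of distributions $(b_i,\{b_\alpha\}_{\alpha\in N(i)})$ in which every $b_\alpha$ has marginal $b_i$. The local polytope $\LG$ consists of the families $\bfb=\{b_i,b_\alpha\}$ which satisfy this condition at every $i$. It is nonempty, since it contains the point mass of an assignment. Throughout the paper
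$$c_\alpha>0,\qquad c_i\ge0,\qquad c_{i\alpha}\ge0.$$
The convex free energy, to be minimized over $\LG$, is
\begin{align*}
F(\bfb)&=-\sum_i\ip{b_i}{\ln\phi_i}-\sum_\alpha\ip{b_\alpha}{\ln\psi_\alpha}-\epsilon\tilde H(\bfb),\\
\tilde H(\bfb)&=\sum_\alpha c_\alpha H(b_\alpha)+\sum_i c_iH(b_i)\\
&\qquad+\sum_{i,\alpha\in N(i)}c_{i\alpha}\big(H(b_\alpha)-H(b_i)\big).
\end{align*}
For $\epsilon=1$ its minimizer approximates the marginals of $p$. For $\epsilon=0$ the program is the LP-relaxation.

\subsection{The Algorithm and its Dual Objective}

\begin{algorithm}[Norm-Product \cite{HS10}]
\label{alg:np}
Put $\hat c_{i\alpha}=c_\alpha+c_{i\alpha}$ and $\hat c_i=c_i+\sum_{\alpha\in N(i)}c_\alpha$. Start from any positive messages $\nia(\bfx_\alpha)$, for instance all ones, and visit $i=1,\dots,n$ cyclically. The {\it update at $i$\/} computes, for all $\alpha\in N(i)$,
\begin{align*}
\hat\psi_{i\alpha}&=\psi_\alpha\prod_{j\in N(\alpha)\setminus i}n_{j\rightarrow\alpha},\\
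\mai(x_i)&=\big\|\hat\psi_{i\alpha}(x_i,\cdot)^{1/\hat c_{i\alpha}}\big\|^{\hat c_{i\alpha}},\\
s_i&=\Big(\phi_i\prod_{\beta\in N(i)}m_{\beta\rightarrow i}\Big)^{1/\hat c_i},\\
\nia&\propto\Big(s_i\big/\mai^{1/\hat c_{i\alpha}}\Big)^{c_\alpha}\,\hat\psi_{i\alpha}^{-c_{i\alpha}/\hat c_{i\alpha}}.
\end{align*}
\end{algorithm}
\medskip

A superscript $t$ denotes a value after $t$ node updates. The {\it beliefs\/} are $b^t_i=\sigma(s^t_i)$ and $b^t_\alpha=\sigma(v^t_\alpha)$, where $s_i$ comes from the latest update at $i$ and
$$v_\alpha=\Big(\psi_\alpha\prod_{j\in N(\alpha)}n_{j\rightarrow\alpha}\Big)^{1/c_\alpha}$$
is always formed from the current messages.

Any choice of positive messages splits the free energy as $F=\sum_\alpha f_\alpha+\sum_ih_i$, where
\begin{align*}
f_\alpha(b_\alpha)&=c_\alpha J(b_\alpha,v_\alpha),\\
h_i(\bfb)&=-\ip{b_i}{\ln\phi_i}+\sum_{\alpha\in N(i)}\ip{b_\alpha}{\ln\nia}\\
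&\quad-\epsilon c_iH(b_i)-\epsilon\sum_{\alpha\in N(i)}c_{i\alpha}\big(H(b_\alpha)-H(b_i)\big).
\end{align*}
Indeed, $\nia$ occurs only in $f_\alpha$ and $h_i$, with opposite signs. Minimizing the terms separately, each $f_\alpha$ over all distributions and each $h_i$ over $\Li$, gives the bound
\begin{equation}
q\stackrel{def}{=}\sum_\alpha\min f_\alpha+\sum_i\min h_i\ \le\ \min_{\LG}F.
\label{eq:q}
\end{equation}
As a function of $\lambda_{i,\alpha}=-\ln\nia$, this is the dual objective $q_\epsilon$ of \cite{HS10}. Rescaling a message only rescales later messages, and it changes neither $q$ nor the beliefs. We therefore read the $\propto$ in Algorithm~\ref{alg:np} as an equality.

\section{The Norm-Product Reparameterization}
\label{sec:rep}

With each update at $i$ we associate the arrays
$$r_{i\alpha}(\bfx_\alpha)\stackrel{def}{=}\big(\hat\psi_{i\alpha}(\bfx_\alpha)/\mai(x_i)\big)^{1/\hat c_{i\alpha}}.$$
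By the definition of $\mai$ they have norm one on every slice, so they play the role of conditional beliefs. Like $s_i$ and $\mai$, they are {\it held fixed until the next update at $i$}.
\medskip

\begin{lemma}[Reparameterization]
\label{lem:rep}
Immediately after an update at $i$, for every $x_i$ and every choice of states $\bfx_\alpha$ in its slices,
\begin{align}
v_\alpha&=s_i\,r_{i\alpha}\qquad(\alpha\in N(i)),\label{eq:A}\\
\phi_i\Big/\prod_{\alpha\in N(i)}\nia&=s_i^{c_i}\prod_{\alpha\in N(i)}r_{i\alpha}^{c_{i\alpha}}.\label{eq:B}
\end{align}
Eqn.~\ref{eq:B} remains true while other nodes are updated.
\end{lemma}
{\bf Proof:} Substituting $\hat\psi_{i\alpha}=\mai\, r_{i\alpha}^{\hat c_{i\alpha}}$ in the update rule gives
\begin{equation}
\nia=s_i^{c_\alpha}\big/\big(\mai\,r_{i\alpha}^{c_{i\alpha}}\big).
\label{eq:n}
\end{equation}
Multiplying by $\hat\psi_{i\alpha}$ gives eqn.~\ref{eq:A}. Multiplying eqn.~\ref{eq:n} over $\alpha$ and using $\phi_i\prod_\alpha\mai=s_i^{\hat c_i}$ gives eqn.~\ref{eq:B}, in which no quantity is changed by another node. \eop

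Multiplying eqn.~\ref{eq:B} over $i$ shows that at every moment after the first sweep
\begin{equation}
\prod_i\phi_i\prod_\alpha\psi_\alpha=\prod_\alpha v_\alpha^{c_\alpha}\prod_is_i^{c_i}\prod_{i,\alpha\in N(i)}r_{i\alpha}^{c_{i\alpha}}.
\label{eq:global}
\end{equation}
Thus the algorithm reparameterizes the model, with one factor for each term of $\tilde H$.

We now average the logarithms of the two identities. For a distribution $b_\alpha$ with marginal $b_i$, the chain rule for entropy gives
\begin{align*}
J_{i\alpha}(b_\alpha)&\stackrel{def}{=}-\ip{b_\alpha}{\ln r_{i\alpha}}-\epsilon\big(H(b_\alpha)-H(b_i)\big)\\
&=\sum_{x_i:\,b_i(x_i)>0}b_i(x_i)\,J\big(b_\alpha(\cdot|x_i),r_{i\alpha}(x_i,\cdot)\big),
\end{align*}
which is nonnegative by eqn.~\ref{eq:gibbs}. In this notation eqns.~\ref{eq:A} and~\ref{eq:B} yield, respectively,
\begin{align}
f_\alpha(b_\alpha)&=c_\alpha J(b_i,s_i)+c_\alpha J_{i\alpha}(b_\alpha),\label{eq:f}\\
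h_i(\bfb)&=c_iJ(b_i,s_i)+\sum_{\alpha\in N(i)}c_{i\alpha}J_{i\alpha}(b_\alpha)\quad\mbox{on }\Li.\label{eq:h}
\end{align}
So an update makes $h_i$ and its neighbors $f_\alpha$ nonnegative combinations of the same terms. By eqn.~\ref{eq:gibbs} all of these terms are minimized by a single family $\bfmu\in\Li$, namely
\begin{equation}
\mu_i=\sigma(s_i),\qquad\mu_\alpha(\cdot|x_i)=\sigma\big(r_{i\alpha}(x_i,\cdot)\big),
\label{eq:mu}
\end{equation}
at which $J_{i\alpha}(\mu_\alpha)=0$.
\medskip

\begin{lemma}[Ascent]
\label{lem:ascent}
Let $\epsilon\ge0$ and perform an update at $i$ from arbitrary positive messages. Let $f_\alpha,h_i,q$ refer to the old messages, and let $f'_\alpha,h'_i,q'$ and $\bfmu$ refer to the new ones. Then
$$q'-q\ \ge\sum_{\alpha\in N(i)}\big(f_\alpha(\mu_\alpha)-\min f_\alpha\big)\ \ge\ 0.$$
\end{lemma}
{\bf Proof:} Let sums range over $\alpha\in N(i)$. The family $\bfmu$ minimizes $h'_i$ and every $f'_\alpha$, and the messages leaving $i$ cancel in $h_i+\sum f_\alpha$. Hence
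\begin{align*}
\min h'_i+\sum\min f'_\alpha&=h'_i(\bfmu)+\sum f'_\alpha(\mu_\alpha)\\
&=h_i(\bfmu)+\sum f_\alpha(\mu_\alpha)\\
&\ge\min h_i+\sum f_\alpha(\mu_\alpha).
\end{align*}
The other terms of $q$ do not change. \eop

\section{Convergence of the Convex Belief Propagation Algorithms}

\subsection{The Dual Objective and the Beliefs}
\label{sec:main}

The following is the main theorem of \cite{HS10}, announced there with the algorithm in Fig.~1. Its case $\epsilon=0$ is Theorem~1 of that paper, on the convex-max-product. Its case $\epsilon>0$ covers the convex-sum-product and the approximate LP-relaxation.
\medskip

\begin{theorem}[Convergence, Norm-Product]
\label{thm:main}
Let $c_\alpha>0$ and $c_i,c_{i\alpha}\ge0$.
\begin{enumerate}
\item[(i)] For every $\epsilon\ge0$, the update at $i$ maximizes $q$ over the messages leaving $i$, and $q^t$ is nondecreasing with a finite limit.
\item[(ii)] For $\epsilon>0$, the beliefs $\bfb^t$ converge to the unique minimizer $\bfb^*$ of $F$ over $\LG$, and $q^t\rightarrow F(\bfb^*)$. Every limit point of the log-messages maximizes $q$.
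\end{enumerate}
\end{theorem}
{\bf Proof:} (i) The new messages leaving $i$ do not depend on the old ones, and Lemma~\ref{lem:ascent} gives $q'\ge q$ whatever the old ones were. So the update is a maximizer. The sequence $q^t$ is therefore nondecreasing, and it is bounded by eqn.~\ref{eq:q}.

(ii) For $\epsilon>0$, eqn.~\ref{eq:gibbs} shows that at time $t$
\begin{equation}
f_\alpha(b_\alpha)-\min f_\alpha=\epsilon c_\alpha D(b_\alpha\|b^t_\alpha).
\label{eq:fgap}
\end{equation}
In particular, the minimizer $\mu_\alpha$ of $f'_\alpha$ in Lemma~\ref{lem:ascent} is the new belief. The lemma and Pinsker's inequality give
\begin{equation}
q^{t+1}-q^t\ \ge\ \frac{\epsilon}{2}\sum_\alpha c_\alpha\|b^{t+1}_\alpha-b^t_\alpha\|_1^2,
\label{eq:gain}
\end{equation}
so $b_\alpha^{t+1}-b_\alpha^t\rightarrow0$. For $t\ge n$ let $t_i\in(t-n,t]$ be the time of the latest update at $i$. Then $b_\alpha^{t_i}-b_\alpha^t\rightarrow0$, and by eqn.~\ref{eq:mu} the marginal of $b_\alpha^{t_i}$ is $b_i^t$ for every $\alpha\in N(i)$.

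Subtracting the minima from the two sides of eqn.~\ref{eq:f} at time $t_i$ gives
\begin{equation}
J_{i\alpha}(b_\alpha)=\epsilon D(b_\alpha\|b_\alpha^{t_i})-\epsilon D(b_i\|b_i^t).
\label{eq:cond}
\end{equation}
By eqns.~\ref{eq:h} and~\ref{eq:fgap}, the duality gap at any $\bfb\in\LG$ is the following sum of nonnegative terms:
\begin{align}
F(\bfb)-q^t&=\epsilon\sum_\alpha c_\alpha D(b_\alpha\|b^t_\alpha)+\epsilon\sum_ic_iD(b_i\|b^t_i)\nonumber\\
&\qquad+\sum_{i,\alpha\in N(i)}c_{i\alpha}J_{i\alpha}(b_\alpha).
\label{eq:gap}
\end{align}

Choose a subsequence along which $\bfb^t$ converges, say to $\bfb^*$. Along it $b_\alpha^{t_i}\rightarrow b^*_\alpha$ too, so $b^*_\alpha$ has marginal $b_i^*$, and $\bfb^*\in\LG$. Put $\bfb=\bfb^*$ in eqns.~\ref{eq:cond} and~\ref{eq:gap}. Every divergence tends to zero along the subsequence, because $D(b\|b')\rightarrow0$ as $b'\rightarrow b$. This holds even if $b$ has zero entries, since the sum defining $D$ runs over the support of $b$. As $q^t$ is monotone, $q^t\rightarrow F(\bfb^*)$, and by eqn.~\ref{eq:q} the point $\bfb^*$ minimizes $F$.

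Now let $\bfb$ be any minimizer. The left side of eqn.~\ref{eq:gap} tends to zero along the whole sequence, so $b^t_\alpha\rightarrow b_\alpha$. Taking the marginal of $b_\alpha^{t_i}$ gives $b_i^t\rightarrow b_i$. This proves both convergence and uniqueness. The last assertion follows from eqn.~\ref{eq:q} and the continuity of $q$ in the log-messages. \eop

\subsection{The Messages}

Theorem~\ref{thm:main} does not say that the messages converge. The reparameterization also leads to this stronger conclusion, which we prove in Appendix~\ref{app:msg}.
\medskip

\begin{theorem}[Convergence of the Iterates]
\label{thm:msg}
Let $c_\alpha>0$ and $c_i,c_{i\alpha}\ge0$.
\begin{enumerate}
\item[(i)] For $\epsilon=0$ the arrays $v^t_\alpha/\|v^t_\alpha\|$ converge.
\item[(ii)] If there are no zero potentials, then for every $\epsilon\ge0$ the messages $\nia$, normalized to sum to one, converge to a positive fixed point of the normalized updates. For $\epsilon>0$ they converge geometrically.
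\end{enumerate}
\end{theorem}

\section{Discussion}

We have derived the convergence of the norm-product from one rearrangement of its update rule, eqn.~\ref{eq:n}. The conditional entropies cause no difficulty once each is paired with a conditional belief $r_{i\alpha}$ of its own. That belief may be up to one sweep out of date, but the gap formula is exact regardless, and eqn.~\ref{eq:gain} makes the delay immaterial in the limit. For the same reason the proof applies to any schedule which visits every node at bounded intervals. It also places no restriction on how many variables two factors share.

Two limitations remain. At $\epsilon=0$ the limit need not solve the LP-relaxation, as already observed in \cite{HS10}. Also, the rate in Theorem~\ref{thm:msg} depends on the smallest belief, so it is not a polynomial complexity bound.

\appendices

\section{Convergence of the Messages}
\label{app:msg}

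We prove Theorem~\ref{thm:msg}. The normalized updates are continuous on positive messages, so a positive limit is automatically a fixed point.

\subsection{The zero-temperature case}

For a positive quantity which changes from $y$ to $y'$ in one step, write $\Delta y=\ln(y'/y)$. For a step $\bfy\rightarrow\bfy'$ of a positive vector, let
$$d(a)=\max\big(\{0\}\cup\{-\Delta y_l:\ y'_l\ge a\}\big)$$
be the largest drop among the coordinates which end at level $a$ or above. This is a nonincreasing function of $a$.

The next lemma is a variant of \cite[Lemma 2.8]{VW} and uses the same sorted energy. We apply that energy to the positive quantities rather than to their logarithms, which makes it bounded below without further assumptions.
\medskip

\begin{lemma}
\label{lem:sort}
Let $\bfy^t\in(0,\infty)^M$ and $C\ge1$. If $\Delta y_k\le C\,d(y'_k)$ for every coordinate $k$ at every step, then $\sum_t\|\bfy^{t+1}-\bfy^t\|_1<\infty$.
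\end{lemma}
{\bf Proof:} For each rising coordinate $k$ there is a falling coordinate $l$ with $y'_l\ge y'_k$ and $\Delta y_k\le-C\Delta y_l$. From $1-1/u\le\ln u\le u-1$ we get
$$y'_k-y_k\le y'_k\Delta y_k\le-Cy'_l\Delta y_l\le C(y_l-y'_l).$$
Let $K=3MC$ and $E(\bfy)=\max_\pi\sum_kK^{\pi(k)}y_k\ge0$, where $\pi$ ranges over permutations of $\{1,\dots,M\}$. The maximum for $\bfy'$ is attained by any $\pi$ which ranks $\bfy'$ in increasing order. Choose one which ranks the falling coordinates last among ties, so that $\pi(l)>\pi(k)$ for the pairs above.

Let $W_+$ and $W_-$ be the sums of $K^{\pi(k)}|y'_k-y_k|$ over the rising and the falling coordinates. Then $W_+\le MCW_-/K=W_-/3$, and so
\begin{align*}
E(\bfy)-E(\bfy')&\ge W_--W_+\\
&\ge\tfrac12(W_-+W_+)\ge\tfrac12\|\bfy'-\bfy\|_1.
\end{align*}
Summing over the steps proves the lemma. \eop

Let $\epsilon=0$ and $t\ge n$. Define, from the current $v_\alpha$,
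$$V_{j\alpha}(x_j)=\max v_\alpha(x_j,\cdot),\qquad w_{j\alpha}=V_{j\alpha}\,r_{j\alpha}\le V_{j\alpha}.$$
Let $\bfy$ list the entries of every $v_\alpha$, of every $s_j$ with $c_j>0$, and of every $w_{j\alpha}$ with $c_{j\alpha}>0$. We verify the hypothesis of Lemma~\ref{lem:sort} for an update at $i$, with $C$ depending only on the coefficients. Fix $x_i$ and put $a=s'_i(x_i)$.

{\it The entry of $s_i$.} We have $\Delta\nia=c_\alpha\Delta v_\alpha$. By eqn.~\ref{eq:n}, the quantity
$$\delta_\alpha=c_\alpha\Delta v_\alpha+c_{i\alpha}\Delta r_{i\alpha}$$
is constant on the slice of $x_i$, and by eqn.~\ref{eq:B},
\begin{equation}
c_i\Delta s_i+\sum_{\alpha\in N(i)}\delta_\alpha=0.
\label{eq:balance}
\end{equation}
Take $\bfz$ in the slice with $r'_{i\alpha}(\bfz)=1$. Then $\Delta r_{i\alpha}(\bfz)\ge0$, and $v'_\alpha(\bfz)=V'_{i\alpha}=a$ by eqn.~\ref{eq:A}, while $v_\alpha(\bfz)\le V_{i\alpha}$. Therefore
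\begin{equation}
\delta_\alpha\ge c_\alpha\Delta v_\alpha(\bfz)\ge c_\alpha\max\{\Delta V_{i\alpha},\,-d(a)\}.
\label{eq:delta}
\end{equation}
Also $c_i\Delta s_i\ge-c_id(a)$. Since the terms of eqn.~\ref{eq:balance} sum to zero, each of them is at most $\hat c_id(a)$. This gives the required bound for $s_i(x_i)$ when $c_i>0$.

{\it The entries of $v_\alpha$ and $w_{i\alpha}$, $\alpha\in N(i)$.} At any state of the slice these two arrays end at the same level $u=a\,r'_{i\alpha}\le a$. By eqn.~\ref{eq:delta} and $d(a)\le d(u)$,
\begin{align*}
c_\alpha\Delta v_\alpha+c_{i\alpha}\Delta w_{i\alpha}&=\delta_\alpha+c_{i\alpha}\Delta V_{i\alpha}\\
&\le\frac{\hat c_{i\alpha}}{c_\alpha}\,\delta_\alpha\le\frac{\hat c_{i\alpha}\hat c_i}{c_\alpha}\,d(u).
\end{align*}
The two terms on the left are at least $-c_\alpha d(u)$ and $-c_{i\alpha}d(u)$, respectively. Hence $\Delta v_\alpha\le Cd(u)$, and $\Delta w_{i\alpha}\le Cd(u)$ when $c_{i\alpha}>0$.

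{\it The entries of $w_{j\alpha}$, $\alpha\in N(i)$, $j\ne i$.} Here $r_{j\alpha}$ does not change. Given $\bfx_\alpha$, let $\bfz$ attain $V'_{j\alpha}(x_j)$. Then $w'_{j\alpha}(\bfx_\alpha)\le v'_\alpha(\bfz)$, and the previous case gives
\begin{align*}
\Delta w_{j\alpha}(\bfx_\alpha)&=\Delta V_{j\alpha}(x_j)\le\Delta v_\alpha(\bfz)\\
&\le Cd(v'_\alpha(\bfz))\le Cd(w'_{j\alpha}(\bfx_\alpha)).
\end{align*}

No other coordinate changes, so the increments of $\bfy^t$ are absolutely summable. In particular $v^t_\alpha$ converges, and every factor on the right of eqn.~\ref{eq:global} is bounded above. As in \cite{VW}, we use the invariant to obtain lower bounds: by eqn.~\ref{eq:global}, $v^t_\alpha(\bfx_\alpha)$ is bounded away from zero for every assignment with $p(\bfx)>0$. Thus $\|v^t_\alpha\|$ has a positive limit, which proves (i).

With no zero potentials all entries of $v_\alpha^t$ are bounded away from zero. The increments $\Delta\nia=c_\alpha\Delta v_\alpha$ at the updates of $i$ are then absolutely summable, which proves (ii) for $\epsilon=0$. \eop

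\subsection{The positive-temperature case}

We follow the error-bound pattern of \cite{LuoTseng}, with the bound supplied by eqn.~\ref{eq:gap}. With no zero potentials the uniform beliefs lie in $\LG$. Substituting them in eqn.~\ref{eq:gap} shows that the entries of $b^t_\alpha$, and hence those of $b_i^t$, are bounded away from zero.

Put $g_t=F(\bfb^*)-q^t$ and $e_t=(g_{t-n}-g_t)^{1/2}$, so that $e_t\rightarrow0$. By eqn.~\ref{eq:gain}, $b^\tau_\alpha-b^t_\alpha=O(e_t)$ for $t-n\le\tau\le t$. Thus $\bfb^t$ violates the linear equations defining $\LG$ by $O(e_t)$, and its orthogonal projection $\hat\bfb$ onto their solution set is within $O(e_t)$ of it. For large $t$ this projection is positive, so it lies in $\LG$.

The inequality $\ln u\le u-1$ gives $D(b\|b')\le\sum_x(b(x)-b'(x))^2/b'(x)$. By eqns.~\ref{eq:cond} and~\ref{eq:gap} there is therefore a constant $C$ such that, for large $t$,
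$$g_t\le F(\hat\bfb)-q^t\le Ce_t^2=C(g_{t-n}-g_t).$$
Hence $g_t\le\frac{C}{1+C}\,g_{t-n}$, and both $g_t$ and $e_t$ decay geometrically.

An update at $i$ changes $\ln\nia$ by $\epsilon c_\alpha(\ln b^t_\alpha-\ln b_\alpha^{t-1})$, which is $O(e_t)$, plus a constant independent of $\bfx_\alpha$. So the ratios between the entries of each message converge geometrically to positive limits. This proves (ii) for $\epsilon>0$. \eop

\section{Zero Potentials}
\label{app:zero}

Let the potentials be nonnegative, with $p(\bfx)>0$ for some $\bfx$. The formula for $\nia$ may be indeterminate where $s_i\hat\psi_{i\alpha}=0$. Such states receive belief zero in \cite[Appendix E]{HS10}, and accordingly we set $\nia=0$ on them. Elsewhere the formula is positive. Call $\bfx_\alpha$ {\it live\/} if $v_\alpha(\bfx_\alpha)>0$, and call $x_i$ live if $s_i(x_i)>0$, using $\phi_i$ in place of $s_i$ before the first update at $i$. The minima defining $q$ are taken over distributions on live states.

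The zero set of a new message grows with the zero sets of the messages it is computed from, and the initial messages have no zeros. By induction the zero sets only grow with time, so a state which dies stays dead.

After an update at $i$, a state $\bfx_\alpha$ with $\alpha\in N(i)$ is live exactly when $s_i\hat\psi_{i\alpha}>0$. For a live $x_i$, the live states of its slice are therefore the nonzero terms in $\mai(x_i)$, and there is at least one. Thus an update consists of deleting some states, which cannot decrease $q$, followed by an ordinary update on the remaining states. Lemma~\ref{lem:ascent} applies to the latter, since it uses only the slices at $i$.

Deletion loses no $\bfb\in\LG$ with $F(\bfb)<\infty$. The potentials are positive on the support of such a $\bfb$. Suppose the current messages are as well. If $b_i(x_i)>0$, then each of its slices meets the support of the corresponding $b_\alpha$, so all $\mai(x_i)$ are positive and $s_i(x_i)>0$. Hence the new messages are also positive on the support. In particular, an assignment with $p(\bfx)>0$ stays live.

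Only finitely many deletions can occur. One sweep after the last of them, the live sets and the messages satisfy the assumptions of Section~\ref{sec:setup}, and the minimum and minimizers of $F$ are unchanged. Theorem~\ref{thm:main} and Theorem~\ref{thm:msg}(i) therefore hold for nonnegative potentials.

\begin{thebibliography}{99}

\bibitem{CT} T.~M. Cover and J.~A. Thomas, {\it Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{Csiszar} I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' {\it Ann. Probab.}, vol.~3, no.~1, pp.~146--158, 1975.

\bibitem{Dykstra} R.~L. Dykstra, ``An iterative procedure for obtaining $I$-projections onto the intersection of convex sets,'' {\it Ann. Probab.}, vol.~13, no.~3, pp.~975--984, 1985.

\bibitem{GJ} A.~Globerson and T.~Jaakkola, ``Convergent propagation algorithms via oriented trees,'' in {\it Proc. UAI}, 2007. arXiv:1206.5243.

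\bibitem{HPS} T.~Hazan, J.~Peng, and A.~Shashua, ``Tightening fractional covering upper bounds on the partition function for high-order region graphs,'' in {\it Proc. UAI}, 2012. arXiv:1210.4881.

\bibitem{HS08} T.~Hazan and A.~Shashua, ``Convergent message-passing algorithms for inference over general graphs with convex free energies,'' in {\it Proc. UAI}, 2008. arXiv:1206.3262.

\bibitem{HS10} T.~Hazan and A.~Shashua, ``Norm-product belief propagation: Primal-dual message-passing for approximate inference,'' {\it IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010. arXiv:0903.3127.

\bibitem{Heskes} T.~Heskes, ``Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies,'' {\it J. Artif. Intell. Res.}, vol.~26, pp.~153--190, 2006.

\bibitem{LuoTseng} Z.-Q. Luo and P.~Tseng, ``On the convergence rate of dual ascent methods for linearly constrained convex minimization,'' {\it Math. Oper. Res.}, vol.~18, no.~4, pp.~846--867, 1993.

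\bibitem{Meltzer} T.~Meltzer, A.~Globerson, and Y.~Weiss, ``Convergent message passing algorithms -- a unifying view,'' in {\it Proc. UAI}, 2009. arXiv:1205.2625.

\bibitem{Ruozzi} N.~Ruozzi and S.~Tatikonda, ``Message-passing algorithms: Reparameterizations and splittings,'' {\it IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013. arXiv:1002.3239.

\bibitem{Tseng} P.~Tseng, ``Dual coordinate ascent methods for non-strictly convex minimization,'' {\it Math. Program.}, vol.~59, pp.~231--247, 1993.

\bibitem{VW} V.~Vor\'a\v{c}ek and T.~Werner, ``Convergence of some convex message passing algorithms to a fixed point,'' in {\it Proc. ICML}, 2024. arXiv:2403.07004.

\bibitem{Weiss} Y.~Weiss, C.~Yanover, and T.~Meltzer, ``MAP estimation, linear programming and belief propagation with convex free energies,'' in {\it Proc. UAI}, 2007.

\bibitem{Yedidia} J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss, ``Constructing free-energy approximations and generalized belief propagation algorithms,'' {\it IEEE Trans. Inf. Theory}, vol.~51, no.~7, pp.~2282--2312, 2005.

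\end{thebibliography}

\end{document}
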